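# Panel Experiments Are Not Factorial Designs: The Value of Observing Take-Up under Imperfect Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of $K$ assignments moves only its own treatment, one multiple-differences estimand identifies the outcomes of joint compliers in both factorial designs and panel experiments. This paper asks whether the two experiments are also equally informative. They are not, because a panel can react to take-up. For a class of stochastic treatment regimes, I derive the minimax exponent of each experiment. In the leading case, a panel with $N$ units has error of order $N^{-1/2}$ for every $K$. When $\log N\ll K\le N^{o(1)}$, the best factorial design has worst-case error $N^{-(1+o(1))/\log_2(K/\log N)}$, and it is inconsistent once $K$ is any power of $N$. The gap is essentially the largest possible: for every regime, a factorial design with $N^{O(\log K)}$ units nearly matches any panel experiment with $N$ units.

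## 1 Introduction

With one binary instrument and one binary treatment, the Wald ratio recovers the average effect for compliers (Imbens and Angrist, 1994). Picchetti (2026) extends this result to $K$ treatments, each moved only by its own assignment. A $K$-fold difference across assignments then recovers the mean outcome of any treatment sequence among the *joint compliers*, who follow all $K$ assignments. That paper treats factorial designs and panel experiments side by side and finds that identification works in the same way in both.

The two settings nevertheless differ in one respect. In a panel, the experimenter sees whether a unit took today's treatment before choosing tomorrow's assignment. This may look useless. Take-up has no dynamics in the model, and the units of interest always do as they are told, so feedback never changes their assignments.

In this paper, I determine what the feedback is worth. The target is the mean outcome of joint compliers under a *regime*, meaning a distribution over treatment sequences. As a leading case, suppose that noncompliance is one-sided and that the regime treats with probability at least $1/2$ after every history. A panel then attains the root-$N$ rate with a constant free of $K$. Yet for some such regimes no factorial design is consistent with any number of units that is polynomial in $K$. I find the sharp exponents for both experiments, also under two-sided noncompliance, and show that no regime produces an essentially larger gap.

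The reason for the gap is as follows. To subtract the noncompliers, one must compare units that reached a sequence $d$ by obeying with units that reached it by resisting in a set $T$ of periods. Both groups must be assigned $d$ in the other periods. A panel sees the resistance and continues from the treatment actually taken. A factorial design has to guess $T$ beforehand. There are $\binom Kr$ guesses of size $r$, while corrections up to order $r$ reduce the bias only geometrically in $r$.

The paper relates to three literatures. The first concerns noncompliance with several treatments. Blackwell (2017), Blackwell and Pashley (2023) and Picchetti (2026) study the present model for fixed $K$, where both experiments attain the root-$N$ rate. Sojitra and Syrgkanis (2024), Blackwell and Pashley (2026) and Wang, Chan and Gao (2026) study identification under other compliance models. Stochastic regimes are standard targets in longitudinal studies (Murphy et al., 2001; Kennedy, 2019), and Bojinov, Rambachan and Shephard (2021) develop design-based inference for panels.

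The second concerns adaptive design. In Hahn, Hirano and Karlan (2011) and Oprescu, Cho and Kallus (2025), adapting to earlier units lowers the asymptotic variance. Here both experiments may adapt to earlier units, and it is adaptation within a unit that changes the rate. I know of no earlier comparison of this kind.

The third supplies the methods. The panel exponent coincides with that of lossy population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017), and the analytic functions in the proof of Theorem 2 are adapted from the latter paper. Approximate inclusion–exclusion goes back to Linial and Nisan (1990), and binomial damping to Efron and Thisted (1976). The duality between linear estimators and two-point bounds follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). Theorem 3 combines that duality with random restrictions, a standard tool for Boolean functions (see Chattopadhyay, Dahiya and Lovett, 2025), and with extrapolation in a noise level (Cook and Stefanski, 1994).

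Section 2 treats factorial designs. Section 3 treats panel experiments and compares the two. Section 4 gives an exact numerical comparison, and Section 5 concludes. Proofs and auxiliary lemmas are in the appendices.

## 2 Factorial Designs

### 2.1 Framework and Target Parameters

There are $N$ units. Unit $i$ receives an assignment $Z_i\in\{0,1\}^K$, takes treatments $D_i\in\{0,1\}^K$ and has outcome $Y_i$. Potential outcomes and potential treatments are fixed, so all randomness comes from the design. The first two assumptions are those of Picchetti (2026).

**Assumption 1 (No Spillovers and Exclusion):** $Y_i=Y_i(D_i)$ and $D_{i,k}=D_{i,k}(Z_{i,k})$ for all $i,k$.

**Assumption 2 (Monotonicity):** $D_{i,k}(1)\ge D_{i,k}(0)$ for all $i,k$.

Let $V$ be the set of values at which a noncomplier may be stuck. Thus $V=\{0\}$ under one-sided noncompliance and $V=\{0,1\}$ under two-sided noncompliance. A unit's *type* is $\theta=(S,v)$. Here $S\subseteq[K]$ lists the coordinates at which it is not a complier, and $v\in V^S$ lists the treatments it takes there. The sequences it can take form the set $\Phi_\theta=\{d:d_S=v\}$. The joint compliers $\mathcal C$ are the units with $S=\emptyset$.

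**Assumption 3 (Bounded Outcomes and Strong Joint Compliance):** $|Y_i(d)|\le1$ for all $i,d$, and $|\mathcal C|\ge cN$ for a known $c\in(0,1)$.

Assumption 3 rules out a vanishing complier share, so the negative results below are not caused by one.

A *regime* is a distribution $q(d)=\prod_k q_k(d_k\mid d_{<k})$, with conditional probabilities specified at every history. The target is

$$
m(q)=\sum_d q(d)\,m(d),\qquad m(d)=\frac1{|\mathcal C|}\sum_{i\in\mathcal C}Y_i(d),
$$

where $m(d)$ is the local response function of Picchetti (2026). Define the class

$$
\mathcal Q_\rho=\{q:\ q_k(x\mid d_{<k})\le\rho\ \text{ for all }k,\ d_{<k}\text{ and }x\in V\}.
$$

Throughout, $\rho\in(0,1)$ in the one-sided case, $\rho\in(1/2,1)$ in the two-sided case, and $\kappa=\rho/(1-\rho)$. The leading case is $V=\{0\}$ with $\rho=1/2$. By successive conditioning, every $q\in\mathcal Q_\rho$ satisfies

$$
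q(\Phi_\theta)\le\rho^{|S|}.\tag{1}
$$

**Assumption 4 (Factorial Assignment):** Units are assigned one after another. The whole vector $Z_i$ is drawn in one step, from a distribution that may depend on the data of earlier units.

Assumption 4 covers every joint distribution of assignments fixed in advance, including fractional and completely randomized designs. Define

$$
R^F_N(q)=\inf\ \sup\ \mathbb E\,|\widehat m-m(q)|.
$$

The infimum is over all such designs and all estimators, both of which may be tailored to $q$. The supremum is over populations satisfying Assumptions 1–3. Constants $C$ may change from line to line, and never depend on $N$, $K$, $q$ or the integer $r$ below.

### 2.2 Identification

Summarize a unit's assignment and take-up by its *record* $(D_i,T_i)$, where $T_i=\{k:D_{i,k}\ne Z_{i,k}\}$. Write $d\oplus T$ for $d$ with the coordinates in $T$ flipped. Type $\theta$ takes $d$ under assignment $d\oplus T$ exactly when $d\in\Phi_\theta$ and $T\subseteq S$. I denote this by $\theta\sim(d,T)$. Only records compatible with some type are considered, namely those with $d_k\in V$ for all $k\in T$.

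A *kernel* is a real function $a(d,T)$ of the record. Suppose that units are randomized independently, and let $\pi_i$ be the probability the design gave to the realized assignment of unit $i$. Assume that this probability is positive wherever $a\neq0$. For a unit of type $\theta$, the Horvitz–Thompson weight $W_i=a(D_i,T_i)/\pi_i$ satisfies

$$
\mathbb E\big[W_i\mathbf 1\{D_i=d\}\big]=\mathbf 1\{d\in\Phi_\theta\}\sum_{T\subseteq S}a(d,T).\tag{2}
$$

Three quantities describe a kernel:

$$
\operatorname{bias}(a)=\max_\theta\sum_{d\in\Phi_\theta}\Big|\sum_{T\subseteq S}a(d,T)-q(d)\mathbf 1\{S=\emptyset\}\Big|,
$$

$$
\|a\|_{\rm loc}=\max_\theta\sum_{(d,T):\,\theta\sim(d,T)}|a(d,T)|,\qquad \|a\|_1=\sum_{(d,T)}|a(d,T)|.
$$

The kernel $a(d,T)=(-1)^{|T|}q(d)$ has zero bias. It is the only one that does, by induction on $|T|$ using the type $(T,d_T)$. With this kernel, $N^{-1}\sum_iW_iY_i$ and $N^{-1}\sum_iW_i$ are the multiple-differences reduced forms and first stages of Picchetti (2026), aligned in sign and averaged over $q$.

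### 2.3 Estimation and Inference

For any kernel, I use the estimator

$$
\widehat m=\frac{N^{-1}\sum_iW_iY_i}{\max\{c,\ N^{-1}\sum_iW_i\}}.\tag{3}
$$

Lemma 1 bounds its error and gives a confidence interval valid in finite samples. For factorial designs, I damp the multiple difference and cut it off at order $r$:

$$
a(d,T)=(-1)^{|T|}\,q(d)\,\mathbb P(X>|T|),\qquad X\sim\operatorname{Binomial}(r+1,\,1-\rho^2).\tag{4}
$$

**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

*(i) For every $q\in\mathcal Q_\rho$ and every integer $r\ge1$,*

$$
R^F_N(q)\le\frac2c\Bigg\{\rho^{r+1}+\sqrt{\frac{\sum_{j\le r}\binom Kj}{(1-\rho)^rN}}\Bigg\}.
$$

*In particular, $R_N^F(q)\le C\rho^r$ whenever $r\le K$ and $N\ge(CK/r)^r$, where $C=C(c,\rho)$.*

*(ii) For every $\gamma\in(0,\rho)$ there is $C=C(c,\rho,\gamma)$ with the following property. For every $K$ there is $q\in\mathcal Q_\rho$ such that, for all integers $r,N\ge1$,*

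$$
N\le\Big(\frac K{Cr}\Big)^r\quad\Longrightarrow\quad R^F_N(q)\ge\frac{\gamma^r}{C}.
$$

Theorem 1 says that each reduction of the error by a factor $\rho$ multiplies the required sample size by about $K/r$. The lower bound applies to every estimator and every factorial design.

In the one-sided case the hard regime is simple. Split the coordinates into blocks of fixed length and treat independently with probability $1-\rho$, except that a block whose first treatment is given is treated to its end.

## 3 Panel Experiments

### 3.1 Framework and Assumptions

Now let $k$ index periods, and let $Y_i$ be the outcome at the end of period $K$. This covers a lag-$p$ window with $K=p+1$, conditionally on the history before the window. Assumptions 1–3 are unchanged.

**Assumption 5 (Sequential Assignment):** Assignments are made one at a time, in any order that respects each unit's calendar. Each is drawn from a distribution that may depend on everything observed so far. Take-up $D_{i,k}$ is observed immediately after $Z_{i,k}$.

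Let $R^P_N(q)$ be the minimax error under Assumption 5, so that $R^P_N(q)\le R^F_N(q)$. Observing intermediate outcomes would change none of the results. The upper bounds do not use them, and in the lower bounds they can be set to zero.

### 3.2 Estimation and Inference

The design I propose runs the regime on the treatments actually taken. Independently across units,

$$
Z_{i,k}\sim q_k(\,\cdot\mid D_{i,<k}).\tag{5}
$$

Identity (2) continues to hold when $\pi_i$ is the product of the probabilities used along the unit's history. For a kernel $a(d,T)=q(d)b_{|T|}$, the periods in which the unit obeyed cancel, leaving

$$
W_i=b_{|T_i|}\prod_{k\in T_i}\frac{q_k(D_{i,k}\mid D_{i,<k})}{q_k(Z_{i,k}\mid D_{i,<k})},\qquad |W_i|\le\sup_j|b_j|\kappa^j\quad\text{for }q\in\mathcal Q_\rho.\tag{6}
$$

If $\rho\le1/2$, take $b_j=(-1)^j$. Then $W_i$ is a product of the weights of Abadie (2003), and $|W_i|\le1$. If $\rho>1/2$, define $b_j$ by

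$$
\sum_{j\ge0}b_jw^j=\frac{1-N^{-(1+w)/(\kappa-w)}}{1+w}.\tag{7}
$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $N\ge2$. Let $\alpha=\min\{\frac12,\frac{1-\rho}{2\rho}\}$.*

*(i) For every $K$ and $q\in\mathcal Q_\rho$, design (5) and estimator (3) give $R^P_N(q)\le C(c,\rho)N^{-\alpha}$. If $\rho\le1/2$, the bound is $2/(c\sqrt N)$.*

*(ii) Let $q$ treat independently with probability $1-\rho$. If $\rho\le1/2$, then $R^P_N(q)\ge N^{-1/2}/C(\rho)$. If $\rho>1/2$ and $\alpha'>\alpha$, there is $C=C(c,\rho,\alpha')$ such that $R^P_N(q)\ge N^{-\alpha'}/C$ whenever $K\ge C\log N$.*

*(iii) If $q(d)\le\kappa\,q(d\oplus\{k\})$ whenever $d_k\in V$, then the bounds in (i) also hold for $R^F_N(q)$.*

Parts (i) and (iii) locate the difference between the experiments. For a panel, it is enough that no value in $V$ be too predictable from *earlier* treatments. A factorial design has the same guarantee when no such value is too predictable from *all other* treatments. In the hard regimes of Theorem 1, later treatments reveal earlier ones.

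The results extend to causal contrasts. For upper bounds on $m(q)-m(\tilde q)$, allot each unit to one of the two designs by a fair coin and double its weight. The lower bounds of Theorems 1 and 2 hold, with the same proofs, for $m(q)-m(1,\dots,1)$.

### 3.3 The Gap between the Two Experiments

Put $L=\log(2+K/\log N)$.

**Corollary 1.** *Let $N\to\infty$ with $K/\log N\to\infty$ and $\log K=o(\log N)$. Then*

$$
\sup_{q\in\mathcal Q_\rho}R^P_N(q)=N^{-\alpha+o(1)},\qquad \sup_{q\in\mathcal Q_\rho}R^F_N(q)=N^{-(1+o(1))\log(1/\rho)/L}.
$$

*For an arbitrary sequence $K=K_N$, the first supremum always tends to zero. The second does so if and only if $\log K=o(\log N)$.*

A factorial design thus loses a factor of order $L$ in the exponent. The next theorem shows that it never loses more, whether or not the regime lies in $\mathcal Q_\rho$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. For every $\xi\in(0,1)$ there is $C=C(c,\xi)$ such that, for all $K$, all $N\ge2$, every regime $q$ and all $N'\ge N^{CL}$,*

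$$
R^F_{N'}(q)\le C\big(R^P_N(q)+N^{-1/2}\big)^{1-\xi}.
$$

The exponent $CL$ has the right order. Take the regime of Theorem 1(ii) with $\gamma=\rho/2$, and let $r$ be a sufficiently small multiple of $\log N$. As $N$ and $K/\log N$ grow, an error of order $N^{-\alpha(1-\xi)}$ then requires more than $(K/(Cr))^r\ge N^{c'L}$ units, for some $c'>0$.

## 4 Numerical Comparison

For moderate $K$, the gap can be computed exactly for the undamped multiple difference. Let noncompliance be one-sided and $K$ even. Let $q$ toss a fair coin in each period, except that a treatment in an odd period is always repeated in the next.

**Theorem 4.** *For this regime and the zero-bias kernel, the largest value of $\mathbb EW_i^2$ over types is*

- *$(3/2)^{K/2}$ under independent fair assignments;*
- *$(1/2+1/\sqrt3)^K$ under the best distribution of $Z_i$ fixed in advance;*
- *$1$ under design (5).*

**Table 1.** Worst-case second moment of the multiple-differences weight

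| $K$ | 12 | 24 | 52 | 104 |
|---|---|---|---|---|
| Independent fair assignments | 11.4 | 130 | $3.8\times10^4$ | $1.4\times10^9$ |
| Best factorial distribution | 2.4 | 6.0 | 48 | $2.3\times10^3$ |
| Panel design (5) | 1 | 1 | 1 | 1 |

*Note:* Entries are rounded values of the formulas in Theorem 4.

With a year of weekly treatments, reacting to take-up reduces this second moment by a factor of 48 relative to the best assignment distribution fixed in advance.

## 5 Conclusion

Under the treatment exclusion restriction, factorial designs and panel experiments identify the same quantities but can estimate them at very different rates. Continuing a regime from the treatments actually taken gives an error bound free of the horizon. Committing to all assignments at once costs a factor of order $\log(2+K/\log N)$ in the exponent in the worst case, and no more.

The results concern worst-case error with a joint complier share bounded away from zero. Outside the root-$N$ case they determine exponents, not exact orders. I do not know whether the loss $\xi$ in Theorem 3 can be removed.

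## Appendix A - Main Proofs

### Proof of Theorem 1

**Part (i).** Let $H(w)=\mathbb E(-w)^X=(\rho^2-(1-\rho^2)w)^{r+1}$. Then

$$
\frac{1-H(w)}{1+w}=\sum_j(-w)^j\,\mathbb P(X>j),\qquad H\Big(\frac x{1-x}\Big)=\Big(\frac{\rho^2-x}{1-x}\Big)^{r+1}.
$$

The last function has modulus $\rho^{r+1}$ on $|x|=\rho$. By Lemma 2, kernel (4) has bias at most $\rho^{r+1}$.

The kernel vanishes for $|T|>r$ and satisfies $|a(d,T)|\le q(d)$, so $\|a\|_1\le\sum_{j\le r}\binom Kj$. Since $\binom sj\rho^{s-j}(1-\rho)^j\le1$, inequality (1) gives

$$
\|a\|_{\rm loc}\le\max_s\,\rho^s\sum_{j\le r}\binom sj\le\sum_{j\le r}\kappa^j\le(1+\kappa)^r=(1-\rho)^{-r}.
$$

Lemma 1 gives the first claim. The second follows from $\sum_{j\le r}\binom Kj\le(eK/r)^r$.

**Part (ii).** Fix $\gamma<\gamma_0<\gamma_1<\gamma_2<\rho$. The condition on $N$ implies $K\ge Cr$, so $K/r$ may be taken larger than any given constant.

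*Step 1: the regime.* I construct a regime $q\in\mathcal Q_\rho$ with $q_1(0)=\rho$, a set $J\subseteq[K]$ of size $n\ge K/C_0$, and a set of sequences $G$ with $q(G)\ge1/2$. Here $C_0$ is a constant. With $n_0=\lfloor\gamma_2n\rfloor$, they will have the following property:

> $(*)$ Each $d\in G$ vanishes on a set $F(d)\subseteq J$ of size $n_0$, and $F(d)$ depends only on the coordinates of $d$ outside $J$.

In the one-sided case, take the block regime described after Theorem 1, with block length $l$ such that $\rho\{1-(1-\rho)^{l-1}\}>\gamma_2$. Leftover coordinates are treated independently with probability $1-\rho$. Let $J$ consist of the first coordinates of the blocks.

Call a block *marked* if it has a zero after its first coordinate. Under $q$, blocks are marked independently with probability $\rho\{1-(1-\rho)^{l-1}\}$, and a marked block starts with a zero. Let $G$ consist of the sequences in the support of $q$ with at least $n_0$ marked blocks. Let $F(d)$ consist of the first coordinates of the first $n_0$ of these blocks. Then $(*)$ holds, and $q(G)\ge1/2$ for large $K$.

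In the two-sided case, I use the channel coding theorem (Cover and Thomas, 2006, Theorem 7.7.1). It states that, at any rate below the capacity of a discrete memoryless channel, there are codes whose maximal error probability tends to zero. The channel that outputs zero with probability $\rho$ or $1/2$, according to a binary input, has positive capacity. So for a suitable $C_0$ and large $K$, the words of length $n=\lceil K/C_0\rceil$ have a code of length $K-n$ with maximal error probability at most $1/4$.

Let $J=[n]$. Under $q$, draw the coordinates in $J$ independently, each zero with probability $\rho$. Draw the other coordinates as the channel output for the codeword of $d_J$. Then $q\in\mathcal Q_\rho$. Let $G$ be the event that decoding is correct and $d_J$ has at least $n_0$ zeros. Let $F(d)$ consist of the first $n_0$ zeros of the decoded word. Again $(*)$ holds, and $q(G)\ge1/2$ for large $K$.

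*Step 2: a polynomial.* Let $M=C_1r$ for an integer $C_1$, and set

$$
f(\zeta)=\sum_{s=0}^Mf_s\zeta^s=\frac{\gamma^r}2(1-\zeta)^r\sum_{j=0}^{M-r}\binom{r+j-1}{j}(\gamma^2\zeta)^j .
$$

Put $u=\gamma\zeta$ and let $|u|=1$. If the last sum ran to infinity, the expression would be $\frac12\{(\gamma-u)/(1-\gamma u)\}^r$, which has modulus $1/2$. The omitted part has modulus at most

$$
\tfrac12\,2^r\gamma^{(M-r)/2}(1-\sqrt\gamma)^{-r},
$$

which is at most $1/2$ for large $C_1=C_1(\gamma)$. Cauchy's estimate therefore gives $|f_s|\le\gamma^s$. Moreover $f_0=\gamma^r/2$, and

$$
A_j:=\sum_sf_s\binom sj=\frac{f^{(j)}(1)}{j!}=0\qquad\text{for }j<r.
$$

*Step 3: each assignment has at most one informative record.* Since $K/r$ is large, $n_0-M\ge\gamma_1n$. Lemma 4 then yields a pair $(\mu,g)$ with $\Delta\ge\eta\gamma^r/4$.

Fix an assignment $z$, and suppose that $d\oplus T=z$ and $\sigma(d,T)\ne0$. By Lemma 4, $d\in G$ and $T\subseteq F(d)\subseteq J$. Hence $d$ agrees with $z$ outside $J$, and by $(*)$ the set $F=F(d)$ is determined by $z$. Since $d$ vanishes on $F$, necessarily $T=\{k\in F:z_k=1\}$.

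So at most one record contributes, and it has $j=|T|\ge r$. Using $\binom sj/\binom{n_0}j\le(M/n_0)^j$ for $s\le M$ and $\eta\sum_s|f_s|\le1/2$,

$$
\sum_{d\oplus T=z}|\sigma(d,T)|\le\frac12\Big(\frac M{n_0}\Big)^r.
$$

This is at most $1/(3N)$ when $N\le(n_0/(2M))^r$, which holds if $N\le(K/(Cr))^r$ with $C$ large. Lemma 3(b) gives $R^F_N(q)\ge\eta\gamma^r/8-C/\sqrt N$. By Lemma 3(c), $N^{-1/2}\le CR^F_N(q)$, and the claim follows. ∎

### Proof of Theorem 2

**Part (i).** If $\rho\le1/2$, the bias is zero and $|W_i|\le1$, so Lemma 1 applies.

Let $\rho>1/2$, so that $\kappa>1$ and $\alpha=1/(2\kappa)$. Put $H(w)=N^{-(1+w)/(\kappa-w)}$, and recall that $\operatorname{Re}\frac1{1-u}>\frac12$ for $|u|<1$. At $w=x/(1-x)$,

$$
\frac{1+w}{\kappa-w}=\frac1{\kappa(1-x/\rho)}.
$$

Hence $|H(x/(1-x))|\le N^{-\alpha}$ for $|x|<\rho$, and Lemma 2 bounds the bias by $N^{-\alpha}$.

For $|w|<\kappa$,

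$$
\operatorname{Re}\frac{1+w}{\kappa-w}=-1+\frac{\kappa+1}\kappa\operatorname{Re}\frac1{1-w/\kappa}\ge\alpha-\frac12 .
$$

Since $H(-1)=1$, the function in (7) is analytic on this disc. Cauchy's estimate on circles of radius tending to $\kappa$ gives $|b_j|\kappa^j\le2N^{1/2-\alpha}/(\kappa-1)$. The claim follows from (6) and Lemma 1.

**Part (ii).** The case $\rho\le1/2$ is Lemma 3(c). Otherwise, fix $1/2<\gamma<\gamma_0<\gamma_1<\gamma_2<\rho$ such that $\kappa_\gamma=\gamma/(1-\gamma)$ satisfies $1/(2\kappa_\gamma)\le\alpha'$. Let $\delta=1/(3\sqrt N)$ and

$$
f(\zeta)=\sum_{s\ge0}f_s\zeta^s=\exp\Big\{\frac{\log\delta}{\kappa_\gamma}\cdot\frac{1+\gamma\zeta}{1-\gamma\zeta}\Big\}.
$$

The real part of $(1+u)/(1-u)$ is positive on $|u|<1$ and exceeds $\kappa_\gamma$ on $|u-\gamma|<1-\gamma$. Thus $|f|\le1$ on $|\zeta|<1/\gamma$, and $|f|\le\delta$ on $|\zeta-1|<1/\kappa_\gamma$. Cauchy's estimates at $0$ and at $1$ give

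$$
|f_s|\le\gamma^s,\qquad\Big|\sum_{s\ge0}f_s\binom sj\Big|\le\delta\kappa_\gamma^j .
$$

Choose $j_0=O(\log N)$ with $(\gamma/\gamma_0)^{j_0}\le\delta$. Then choose $M=O(\log N)$ with $\sum_{s>M}\gamma^s\binom sj\le\delta$ for all $j<j_0$. This is possible because $\binom sj\le t^{-j}(1+t)^s$ for a fixed $t\in(0,1)$ with $\gamma(1+t)<1$.

Let $A_j$ and $B_j$ be the truncated sums in Lemma 4. For $j\ge j_0$, termwise comparison gives $|A_j|\le\delta B_j$. For $j<j_0$, the identity $\sum_{s\ge0}\gamma^s\binom sj=\kappa_\gamma^j/(1-\gamma)$ gives

$$
|A_j|\le\delta\kappa_\gamma^j+\delta\le2\delta\kappa_\gamma^j,\qquad B_j\ge\frac{\kappa_\gamma^j}{1-\gamma}-\delta\ge\kappa_\gamma^j.
$$

In both cases $|A_j|\le2\delta B_j$.

Apply Lemma 4 with $J=[K]$ and $n_0=\lfloor\gamma_2K\rfloor$. Let $G$ be the set of sequences with at least $n_0$ zeros, and let $F(d)$ consist of the first $n_0$ of them. If $K\ge C\log N$, then $n_0-M\ge\gamma_1K$ and $q(G)\ge1/2$. The resulting pair has $|\sigma|\le\delta P$ at every record, and

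$$
\Delta\ge\eta\,\delta^{1/\kappa_\gamma}/2\ge N^{-\alpha'}/C.
$$

Lemma 3(a) and (c) complete the proof.

**Part (iii).** The hypothesis gives $q(d_k=x\mid d_{-k})\le\rho$ for $x\in V$, so (1) holds. Flipping one coordinate at a time gives $q(d)\le\kappa^{|T|}q(d\oplus T)$ for every record. Draw $Z_i\sim q$ and use the kernel of part (i). Its bias bound is unchanged, and $W_i=b_{|T_i|}q(D_i)/q(Z_i)$ obeys the bound in (6). ∎

### Proof of Corollary 1

The statements about $R^P_N$ follow from Theorem 2.

Under the growth conditions, $L\to\infty$ and $(\log N)/L\to\infty$. Fix $t\in(0,1)$ and let $r_\pm=\lfloor(1\pm t)(\log N)/L\rfloor$. Then $\log(K/r_\pm)=(1+o(1))L$. For any constant $C$, eventually

$$
(CK/r_-)^{r_-}\le N\le(K/(Cr_+))^{r_+}.
$$

Theorem 1 places $\sup_qR^F_N(q)$ between $\gamma^{r_+}/C$ and $C\rho^{r_-}$. Letting $t\downarrow0$ and $\gamma\uparrow\rho$ gives the rate.

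If $\log K=o(\log N)$, Theorem 1(i) bounds the limit superior of the error by $2\rho^{r+1}/c$ for every $r$. Otherwise $K\ge N^t$ along a subsequence, for some $t>0$. Theorem 1(ii) with a fixed $r>1/t$ then keeps the error away from zero. ∎

### Proof of Theorem 3

Let $\varepsilon=R^P_N(q)+N^{-1/2}$. Since $R^F_{N'}(q)\le1$, assume $\varepsilon<1$.

*Step 1: a good panel experiment implies a good kernel.* Let $\delta=1/(3\sqrt N)$ and

$$
\Lambda=\min_a\{\operatorname{bias}(a)+\delta\|a\|_{\rm loc}\}.
$$

This is a finite linear program. Both terms are maxima over types of $\ell^1$ norms, and the dual of such a norm is a sum over types of $\ell^\infty$ norms. By duality, there are arrays $x_\theta(d)$ for $d\in\Phi_\theta$, and $y_\theta(d,T)$ for $\theta\sim(d,T)$, such that

$$
\sum_\theta\|x_\theta\|_\infty\le1,\qquad\sum_\theta\|y_\theta\|_\infty\le1,\qquad\sum_dq(d)x_\emptyset(d)=\Lambda,
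$$

$$
\sum_{\theta\sim(d,T)}x_\theta(d)=\delta\sum_{\theta\sim(d,T)}y_\theta(d,T)\quad\text{for every record}.
$$

Put $\eta=(1-c)/4$. Let $\mu$ give mass $\eta(\|x_\theta\|_\infty+\|y_\theta\|_\infty)$ to each type, and add the remaining mass, at least $(1+c)/2$, to the joint compliers. Let $g(\theta,d)=\eta x_\theta(d)/(2\mu(\theta))$ where this is defined, and zero elsewhere.

This is a pair in the sense of Lemma 3, with $|\sigma|\le\delta P/2$ and $\Delta=\eta\Lambda/2$. Lemma 3(a) gives $\Lambda\le C\varepsilon$. Hence some kernel satisfies

$$
\operatorname{bias}(a)\le C\varepsilon,\qquad\|a\|_{\rm loc}\le C\varepsilon\sqrt N.
$$

*Step 2: thinning.* For $t\in(0,1)$, let $a_t(d,T)=(1-t)^{|T|}a(d,T)$. Given $\theta=(S,v)$, delete each element of $S$ independently with probability $t$. This gives a random type $\theta'=(S',v_{S'})$ with $\Phi_{\theta'}\supseteq\Phi_\theta$. Moreover,

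$$
\sum_{T\subseteq S}a_t(d,T)=\mathbb E\sum_{T\subseteq S'}a(d,T),\qquad \mathbb P(S'=\emptyset)=t^{|S|}.
$$

Therefore

$$
\sum_{d\in\Phi_\theta}\Big|\sum_{T\subseteq S}a_t(d,T)-q(d)t^{|S|}\Big|\le\operatorname{bias}(a).\tag{8}
$$

*Step 3: extrapolation to $t=0$.* Let $\beta=8^{-1/\xi}$ and $\ell=\lceil\xi\log_8(1/\varepsilon)\rceil$, so that $\beta^\ell\le\varepsilon$ and $8^\ell\le8\varepsilon^{-\xi}$. Take the nodes $t_j=\beta(\ell+j)/(2\ell)\in[\beta/2,\beta]$ for $j=0,\dots,\ell$. Their Lagrange weights at zero satisfy

$$
|\lambda_j|=\frac{\prod_{i\ne j}(\ell+i)}{j!(\ell-j)!}\le\binom{2\ell}\ell\binom\ell j,\qquad\sum_j|\lambda_j|\le8^\ell.
$$

The sum $\sum_j\lambda_jt_j^s$ equals $\mathbf 1\{s=0\}$ for $s\le\ell$. For $s>\ell$, its modulus is at most $8^\ell\beta^\ell$. By (8), the kernel $\sum_j\lambda_ja_{t_j}$ has bias at most $C8^\ell\varepsilon$.

*Step 4: truncation.* Let $r=\lceil\beta^{-1}\log N\rceil$, and let $a'$ be this kernel restricted to $|T|\le r$. The restriction increases the bias by at most

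$$
8^\ell(1-\beta/2)^r\|a\|_{\rm loc}\le8^\ell N^{-1/2}\|a\|_{\rm loc}\le C8^\ell\varepsilon.
$$

Hence $\operatorname{bias}(a')\le C\varepsilon^{1-\xi}$ and $\|a'\|_{\rm loc}\le C\varepsilon^{1-\xi}\sqrt N$.

Each record $(d,T)$ is compatible with the type $(T,d_T)$. So $\|a'\|_1\le n_r\|a'\|_{\rm loc}$, where $n_r$ counts the types with $|S|\le r$. Since $Ke^{-L}\le\log N$,

$$
n_r\le\sum_{j\le r}2^j\binom Kj\le e^{Lr}(1+2e^{-L})^K\le e^{Lr}N^2.
$$

Lemma 1 now gives

$$
R^F_{N'}(q)\le C\varepsilon^{1-\xi}\Big(1+\sqrt{N^3e^{Lr}/N'}\Big).
$$

Finally, $N^3e^{Lr}\le N^{CL}$, because $r\le(\beta^{-1}+2)\log N$ and $L\ge\log2$. ∎

### Proof of Theorem 4

Under design (5), $|W_i|\le1$, with equality for joint compliers. Under a fixed distribution $\pi$,

$$
\mathbb EW_i^2=\sum_z\frac{q(D_i(z))^2}{\pi(z)}.
$$

This factorizes over pairs of periods whenever $\pi$ does. Within a pair, $q$ gives probabilities $\frac12,0,\frac14,\frac14$ to $11,10,01,00$.

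For fair coins, the factor is $3/2$ for a unit that complies in both periods. It is $1$ for a never-taker in the first period, and $1/2$ for a never-taker in the second period only. This proves the first formula.

For the second, average over types that are never-takers in each odd period independently with probability $1/3$, and compliers elsewhere. Within a pair, the averages of $q(D(z))^2$ at $z=11,10,01,00$ are $\frac3{16},\frac1{48},\frac1{16},\frac1{16}$. Their square roots sum to $\tau=1/2+1/\sqrt3$. By the Cauchy–Schwarz inequality, every $\pi$ has average second moment at least $\tau^K$.

Conversely, assign pairs independently, with probabilities proportional to these square roots. The three factors above become $\tau^2$, $\tau^2$ and $\tau/2$, so the bound is attained. ∎

## Appendix B - Auxiliary Lemmas

**Lemma 1.** *Suppose that units are randomized independently, that (2) holds, and that $\mathbb EW_i^2\le\omega^2$ for all $i$. Then estimator (3) satisfies*

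$$
\mathbb E|\widehat m-m(q)|\le\frac2c\Big\{\operatorname{bias}(a)+\frac\omega{\sqrt N}\Big\},
$$

*and $\widehat m\pm\frac2c\{\operatorname{bias}(a)+\omega\sqrt{20/N}\}$ covers $m(q)$ with probability at least $0.95$. For every kernel, some factorial design meets these conditions with $\omega^2=\|a\|_1\|a\|_{\rm loc}$.*

### Proof of Lemma 1

Let $U=N^{-1}\sum_iW_iY_i$, $U'=N^{-1}\sum_iW_i$ and $c_N=|\mathcal C|/N\ge c$. By (2), the means of $U$ and $U'$ are within $\operatorname{bias}(a)$ of $c_Nm(q)$ and $c_N$, respectively. Since $|m(q)|\le1$,

$$
c\,|\widehat m-m(q)|\le|U-c_Nm(q)|+|U'-c_N|\le2\operatorname{bias}(a)+|U-\mathbb EU|+|U'-\mathbb EU'|.
$$

The sum of the last two terms has $L^2$ norm at most $2\omega/\sqrt N$. This gives the error bound, and Chebyshev's inequality gives the interval.

For the last claim, assume $a\ne0$ and assign $z$ with probability $\sum_{d\oplus T=z}|a(d,T)|/\|a\|_1$. Then $|W_i|\le\|a\|_1$ and $\mathbb E|W_i|\le\|a\|_{\rm loc}$. ∎

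**Lemma 2.** *Suppose that (1) holds. Let $H$ be analytic near zero, and define $b_j$ by $\sum_jb_jw^j=(1-H(w))/(1+w)$. If $H(x/(1-x))$ is analytic with modulus at most $\varepsilon$ on $|x|<\rho$, then the kernel $q(d)b_{|T|}$ has bias at most $\varepsilon$.*

### Proof of Lemma 2

Let $p_s=\sum_jb_j\binom sj$. By (1), the bias is at most $\sup_s\rho^s|p_s-\mathbf 1\{s=0\}|$. Near zero,

$$
\sum_sp_sx^s=\sum_jb_j\frac{x^j}{(1-x)^{j+1}}=1-H\Big(\frac x{1-x}\Big).
$$

The claim follows from Cauchy's estimate. ∎

For the lower bounds, a *pair* $(\mu,g)$ consists of a distribution $\mu$ on types that gives the joint compliers mass $\mu_0\ge(1+c)/2$, and a function $g(\theta,d)$ with $|g|\le1/2$. Define

$$
\Delta=\mu_0\sum_dq(d)g(\emptyset,d),\qquad P(d,T)=\sum_{\theta\sim(d,T)}\mu(\theta),\qquad\sigma(d,T)=\sum_{\theta\sim(d,T)}\mu(\theta)g(\theta,d).
$$

**Lemma 3.** *There is $C=C(c)$ such that the following hold for every regime and every pair with $\Delta\ge0$.*

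*(a) If $|\sigma|\le P/(3\sqrt N)$ at every record, then $R^P_N(q)\ge\Delta/2-C/\sqrt N$.*

*(b) If $\sum_{d\oplus T=z}|\sigma(d,T)|\le1/(3N)$ for every $z$, then $R^F_N(q)\ge\Delta/2-C/\sqrt N$.*

*(c) If $q_1(0)=\rho$, then $R^F_N(q)\ge R^P_N(q)\ge\min\{\rho,1-\rho\}/\sqrt{3N}$.*

### Proof of Lemma 3

Define two priors on populations, indexed by $\pm$. Units are independent, with types drawn from $\mu$. Given its type, a unit's potential outcomes are independent signs with means $\pm g(\theta,d)$. Fix a design, and let $\mathbb P_\pm$ be the laws of the data.

The likelihood of any history is a product of design probabilities, which depend only on that history, and one factor per unit. So until $Y_i$ is revealed, the conditional law of unit $i$'s type is $\mu$ conditioned on its own take-up so far. This law is the same under both priors. In the chain rule for Kullback–Leibler divergence, assignments and take-up therefore contribute nothing.

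When $Y_i$ is revealed, it is a sign with conditional mean $\pm\psi_i$, where $\psi_i=\sigma(D_i,T_i)/P(D_i,T_i)\in[-\frac12,\frac12]$. Hence

$$
\operatorname{KL}(\mathbb P_+\Vert\mathbb P_-)=\sum_i\mathbb E_+\Big[\psi_i\log\frac{1+\psi_i}{1-\psi_i}\Big]\le3\sum_i\mathbb E_+\psi_i^2.
$$

In case (a), $\psi_i^2\le1/(9N)$. In case (b), $Z_i$ is independent of unit $i$'s type, so

$$
\mathbb E_+[\psi_i^2\mid Z_i=z]\le\frac12\sum_{d\oplus T=z}|\sigma(d,T)|\le\frac1{6N}.
$$

In both cases the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. With $\Delta'=\Delta/\mu_0\ge\Delta$, every estimator then satisfies

$$
\tfrac12\,\mathbb E_+|\widehat m-\Delta'|+\tfrac12\,\mathbb E_-|\widehat m+\Delta'|\ge\Delta/2.
$$

It remains to pass to the finite population target. One may assume $|\widehat m|\le1$. By Chebyshev's inequality, the event $|\mathcal C|<cN$ has probability at most $C/N$. Off this event the population is admissible, and

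$$
|m(q)\mp\Delta'|\le\frac1{cN}\Big|\sum_i\mathbf 1\{i\in\mathcal C\}\Big(\sum_dq(d)Y_i(d)\mp\Delta'\Big)\Big|.
$$

Under the corresponding prior, the summands are independent and centered, with variance at most one. The right side thus has mean at most $1/(c\sqrt N)$. This proves (a) and (b).

For (c), let all units be joint compliers with $Y_i(d)=e_{i,d_1}$, where the $e_{i,0},e_{i,1}$ are independent fair signs. Any design leaves one sign per unit unobserved. Given the data, $m(q)$ is a constant plus a sum of $N$ independent fair signs, each with coefficient at least $\min\{\rho,1-\rho\}/N$. Such a sum is symmetric, and by Khintchine's inequality its mean absolute value is at least $1/\sqrt3$ times its standard deviation. ∎

**Lemma 4.** *Let $0<\gamma<\gamma_0<\gamma_1<1$ and $\eta=(1-c)(\gamma_1-\gamma_0)/4$. Let $J\subseteq[K]$ have size $n$, and let $G$ be a set of sequences such that each $d\in G$ vanishes on a set $F(d)\subseteq J$ of size $n_0$. Suppose that $n_0-M\ge\gamma_1n$ and that the real numbers $f_0,\dots,f_M$ satisfy $|f_s|\le\gamma^s$. Put*

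$$
A_j=\sum_{s\le M}f_s\binom sj,\qquad B_j=\sum_{s\le M}\gamma_0^s\binom sj.
$$

*Then $\eta\sum_{s\le M}|f_s|\le1/2$, and there is a pair with $\Delta=\eta f_0\,q(G)$ and the following properties. If $d\in G$ and $T\subseteq F(d)$, then with $j=|T|$,*

$$
\sigma(d,T)=\eta A_j\Big/\binom{n_0}j,\qquad P(d,T)\ge2\eta B_j\Big/\binom{n_0}j.
$$

*At all other records, $\sigma(d,T)=0$.*

### Proof of Lemma 4

The first claim holds because $\eta/(1-\gamma)\le1/4$.

For $s\le M$, let $h_s=\binom{n_0}s/\binom ns\ge\gamma_1^s$. For $1\le s\le M$, put $\mu_s=2\eta\gamma_0^s/h_s$. These numbers sum to at most $2\eta\gamma_0/(\gamma_1-\gamma_0)\le(1-c)/2$. Let $\mu_0$ be the remaining mass. Then $\mu_sh_s\ge2\eta\gamma_0^s$ for all $0\le s\le M$.

Draw $s$ with probability $\mu_s$, and draw $S$ uniformly among the subsets of $J$ of size $s$. The unit is a never-taker on $S$ and a complier elsewhere. Set

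$$
g(S,d)=\mathbf 1\{d\in G,\ S\subseteq F(d)\}\,\frac{\eta f_s}{\mu_sh_s}.
$$

Then $|g|\le1/2$ and $\Delta=\eta f_0q(G)$.

A type contributes to $\sigma(d,T)$ only if $d\in G$ and $T\subseteq S\subseteq F(d)$. Every such type is compatible with $(d,T)$, because $d$ vanishes on $F(d)$. Those of size $s$ have total mass

$$
\mu_s\binom{n_0-j}{s-j}\Big/\binom ns=\mu_sh_s\binom sj\Big/\binom{n_0}j.
$$

Summing over $s$, with and without the factor $g$, gives the formula for $\sigma$ and the bound for $P$. ∎
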